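# CONTINUITY OF VECTOR ε-SUBDIFFERENTIALS AND THE TYPE OF A VON NEUMANN ALGEBRA

Claude

*Autonomous unpublished manuscript*

Stamate [15, Proposition 2.7] proved that the ε-subdifferential of a convex vector function depends continuously on the point and on the vector parameter, when the parameter is interior to the ordering cone. This paper examines how far that theorem extends to quasi-interior parameters, the natural substitute when the cone has empty interior. In the second section we extend it, in a stronger topology, to all order continuous Banach lattices. For a noncommutative space $L_p(M)$, with $1\le p<\infty$ and $M$ σ-finite, the second and third sections show that it extends **if and only if $M$ is finite of type I**. For every other $M$ it fails at each quasi-interior parameter, already for a function of one real variable. In the fourth section we construct, for these $M$, a nonlinear sublinear function of two variables whose ε-subdifferential equals its exact subdifferential everywhere, for generic ε. We also find the best Lipschitz constant, at the identity parameter, for order Lipschitz matrix functions.

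## 1. Preliminaries

Throughout, $X$ is a separated locally convex space and $Z$ is one of the following ordered Banach spaces:

- a Banach lattice with order continuous norm;
- the self-adjoint part $L_p(M)_{sa}$ of the Haagerup $L_p$-space of a nonzero σ-finite von Neumann algebra $M$, where $1\le p<\infty$.

For semifinite $M$, the second space may be identified with the usual one defined by a trace. Thus $M=B(\ell_2)$ gives the Schatten classes, ordered by positive semidefiniteness. In both cases $Z_+$ is closed and pointed, the norm is monotone on $Z_+$, and the order intervals are weakly compact. In particular, $-u\le z\le u$ implies $\|z\|\le3\|u\|$.

Let $\mathcal C(X,Z)$ be the class of proper convex functions $f:X\to Z\cup\{+\infty\}$ which are order bounded above near some point. Such a function is order bounded above near every point of $\operatorname{Int}\operatorname{dom}f$. Every convex $f:\mathbb R^d\to Z$ belongs to this class.

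**Definition 1.1.**

1. For $x\in\operatorname{dom}f$ and $\lambda\in Z_+$, the ε-subdifferential with parameter $\lambda$ is
$$\partial^\lambda_\le f(x)=\{T\in\mathcal L(X,Z)\mid Th\le f(x+h)-f(x)+\lambda,\ \forall h\in X\}.$$
We write $\partial_\le f(x)$ when $\lambda=0$, and we identify $\mathcal L(\mathbb R,Z)$ with $Z$.

2. An element $\lambda\in Z_+$ is *quasi-interior*, written $\lambda\in\operatorname{qi}Z_+$, if $\bigcup_n[-n\lambda,n\lambda]$ is dense in $Z$.

3. For a continuous seminorm $\rho$ on $X$, let $d_\rho$ be the Hausdorff distance associated with $\|T\|_\rho=\sup_{\rho(h)\le1}\|Th\|$. The ε-subdifferential is *Hausdorff continuous* at $(x_0,\lambda)$ if, for some such $\rho$,
$$d_\rho(\partial^\mu_\le f(x),\partial^\lambda_\le f(x_0))\to0\quad\text{as}\quad \rho(x-x_0)+\|\mu-\lambda\|\to0,\ \mu\in Z_+.$$

4. *Lower semicontinuity* of a multifunction with values in $\mathcal L(X,Z)$ always refers to the weak operator topology.

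Hausdorff continuity implies the continuity considered in [15], which in turn implies lower semicontinuity. Our positive result concerns the strongest of these properties, and our counterexamples concern the weakest.

The existence of exact subgradients is known from work of Valadier [17], Fel'dman [6] and Borwein [3]. We include a short proof for our spaces.

**Proposition 1.1.** *Let $f\in\mathcal C(X,Z)$ and $x_0\in\operatorname{Int}\operatorname{dom}f$. Then $\partial_\le f(x_0)\ne\emptyset$. Moreover, there are a continuous seminorm $\rho$ and $u\in Z_+$ such that every $x$ with $\rho(x-x_0)\le1$ is interior to $\operatorname{dom}f$ and satisfies*
$$f(x+h)-f(x)\le\rho(h)u,\qquad \pm Th\le\rho(h)(u+\mu) \tag{1}$$
*whenever $\rho(h)\le1$, $\mu\in Z_+$ and $T\in\partial^\mu_\le f(x)$.*

**Proof.** Choose $\rho$ and $u$ such that $f\le f(x_0)+u/2$ on the $\rho$-ball of radius $2$ about $x_0$. By convexity, $f\ge f(x_0)-u/2$ on this ball. Convexity and scaling now give (1).

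Let $E\subset X$ be a finite-dimensional subspace and let $0<\delta\le1/2$. Convolve the restriction of $f$ to $x_0+E$ with a smooth probability density compactly supported in $E\cap\{\rho\le\delta\}$. The derivative $T_{E,\delta}$ of the resulting convex function at $x_0$ satisfies
$$T_{E,\delta}h\le f(x_0+h)-f(x_0)+2\delta u\qquad(h\in E,\ \rho(h)\le1/2).$$
For each $h\in X$, the net $T_{E,\delta}h$ therefore lies eventually in a fixed order interval. Take pointwise weak limits along an ultrafilter as $E$ increases and $\delta\to0$. The limit is linear and satisfies the subgradient inequality for $\rho(h)\le1/2$. Hence it is continuous and, by convexity, satisfies the inequality everywhere. □

We use the structure theory of von Neumann algebras from [16] and the following standard facts about $L_p(M)$; see [8], [10], [11]. A positive element is *faithful* if its support is $1$. If $v\in L_{2p}(M)$ has left support $1$, put $J_v(y)=v^*yv$.

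**(A)** The map $J_v$ is an order isomorphism of $M_{sa}$ onto $\bigcup_n[-nv^*v,nv^*v]$. It is continuous from the weak\* topology to the weak topology. Surjectivity comes from the factorization $z^{1/2}=av$, with $a\in M$ a contraction, which holds when $0\le z\le v^*v$.

**(B)** If a bounded sequence $y_n$ converges strongly to $y$, then $J_v(y_n)\to J_v(y)$ in norm.

**(C)** If $z$ is faithful and $v=z^{1/2}$, then $Mv$ is dense in $L_{2p}(M)$, so $J_v(M_+)$ is dense in $Z_+$. Also, $J_v(y)$ is faithful for every injective $y\in M_+$.

In particular, the quasi-interior elements of $L_p(M)_+$ are exactly the faithful ones.

We also apply Definition 1.1(1) to functions $g:\mathbb R^d\to M_{sa}$. For $\ell\in M_+$, (A) gives
$$\partial_\le^{J_v(\ell)}(J_v\circ g)(x)=\{J_v\circ T\mid T\in\partial_\le^\ell g(x)\}. \tag{2}$$
Indeed, the inequalities for $h$ and $-h$ place each value of an operator on the left between two elements of $J_v(M_{sa})$.

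**Remark 1.1.** If $M$ is not finite of type I, it has a nonzero central summand which is of type II$_1$ or properly infinite. Let $Z=Z_1\oplus Z_2$ be the corresponding decomposition. If $f$ takes values in $Z_1$, so do all its ε-subgradients, and $\partial_\le^{\lambda_1+\lambda_2}f=\partial_\le^{\lambda_1}f$. It is therefore enough to construct our examples on that summand.

## 2. Continuity via order projections

For real functions, continuity of the ε-subdifferential goes back to Asplund and Rockafellar [2]. Lipschitz estimates are given in [9], and further continuity properties in [4]. Vector ε-subdifferentials with order complete range are studied in [7] and [13], and exact subdifferentials of maps into commutative $L_p$-spaces in [5].

The closest result we know is [15, Proposition 2.7]. It assumes that the range is order complete, has weakly compact intervals, and has a closed cone with nonempty interior. Such a space is a reflexive AM-space with unit, hence is $\mathbb R^n$ with the coordinate order.

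To reach quasi-interior parameters, we replace convex combinations of subgradients by combinations with operator coefficients. This device is familiar in vector lattices [13].

**Proposition 2.1.** *Let $Z$ be an order continuous Banach lattice, or let $Z=L_p(M)_{sa}$ with $M$ finite of type I. Let $\lambda\in\operatorname{qi}Z_+$, let $z_n\to0$ in $Z_+$, and let $\eta>0$. There are linear operators $P_n$ on $Z$ such that*
$$0\le P_n\le I,\qquad P_nz\to z\quad(z\in Z),\qquad P_nz_n\le\eta P_n\lambda.$$

**Proof.** In the lattice case, let $I-P_n$ be the projection onto the band generated by $(z_n-\eta\lambda)^+$. Then $P_nz_n\le\eta P_n\lambda$ and $0\le\eta(I-P_n)\lambda\le z_n$. Thus the contractions $I-P_n$ tend pointwise to zero on the dense ideal generated by $\lambda$, and hence on $Z$.

In the second case, $M=\bigoplus_kL_\infty(\Omega_k;M_k(\mathbb C))$, where $\Omega=\bigsqcup_k\Omega_k$ may be taken to have finite measure. The elements of $Z$ are the $p$-integrable fields of Hermitian matrices. The least eigenvalue of $\lambda(\omega)$ is positive almost everywhere, and $\|z_n(\omega)\|\to0$ in measure. Hence the measure of the complement of
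$$\{\omega\mid z_n(\omega)\le\eta\lambda(\omega)\}$$
tends to zero. Let $P_n$ be multiplication by the indicator of this set. □

**Theorem 2.1.** *Let $Z$ be as in Proposition 2.1 and let $f\in\mathcal C(X,Z)$. The ε-subdifferential of $f$ is Hausdorff continuous at every point of $\operatorname{Int}\operatorname{dom}f\times\operatorname{qi}Z_+$.*

**Proof.** Fix $(x_0,\lambda)$ in this set and take $\rho,u$ from Proposition 1.1. Let $\mu_n\to\lambda$ in $Z_+$, and let $\delta_n=\rho(x_n-x_0)\to0$ with $\delta_n\le1$. Then
$$z_n=|\mu_n-\lambda|+\delta_n(2u+\lambda+\mu_n)\to0.$$
Fix $0<\eta<1$, take $P_n$ from Proposition 2.1, and put
$$\theta=\frac{1-\eta}{1+\eta},\qquad\pi_n=\theta P_n.$$

Let $(x,\alpha)$ and $(x',\beta)$ be the pairs $(x_0,\lambda)$ and $(x_n,\mu_n)$, in either order. Any $T\in\partial_\le^\alpha f(x)$ belongs to $\partial_\le^\gamma f(x')$, where
$$\gamma=\alpha+f(x')-f(x)-T(x'-x).$$
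By (1), $\gamma\le\lambda+z_n$. Since also $\beta\ge\lambda-z_n$, we obtain
$$\pi_n\gamma\le(1-\eta)P_n\lambda\le P_n\beta\le\beta.$$

Choose $S\in\partial_\le f(x')$. Both $\pi_n$ and $I-\pi_n$ are positive, so
$$T'=\pi_nT+(I-\pi_n)S\in\partial_\le^\beta f(x').$$
For $\rho(h)\le1$, (1) gives
$$\pm(T-T')h\le(I-\pi_n)(2u+\lambda+z_n).$$
The right side depends neither on $T$ nor on the order of the two pairs. Therefore
$$\limsup_n d_\rho(\partial_\le^{\mu_n}f(x_n),\partial_\le^\lambda f(x_0))\le3(1-\theta)\|2u+\lambda\|.$$
Letting $\eta\to0$ completes the proof. □

**Remark 2.1.** The set of parameters cannot be enlarged. For $c\in Z_+$ and $\sigma(t)=t^+c$, we have $\partial_\le^\lambda\sigma(0)=[0,c]$ and, for $t>0$,
$$\partial_\le^\lambda\sigma(-t)=[0,c]\cap[0,\lambda/t],\qquad \partial_\le^\lambda\sigma(t)=c-\partial_\le^\lambda\sigma(-t). \tag{3}$$
If $\lambda$ is not quasi-interior, we can choose $c\ne0$ disjoint from $\lambda$, or with support orthogonal to that of $\lambda$. The intersection in (3) is then $\{0\}$, so lower semicontinuity fails at $t=0$.

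## 3. Discontinuity via partial isometries

When $M$ is not finite, counterexamples can be obtained from (3) and the known existence of mutually singular positive elements with overlapping supports; compare [1], [12]. That argument is unavailable in type II$_1$, as Proposition 4.2 will show. The construction below treats both cases together and works at every faithful parameter. Its idea is that a fixed projection can be covered by finitely many copies of a projection on which the parameter is arbitrarily small.

**Theorem 3.1.** *Let $Z=L_p(M)_{sa}$, where $M$ is not finite of type I, and let $\lambda\in\operatorname{qi}Z_+$. There exist a convex $f:\mathbb R\to Z$, quasi-interior elements $\lambda_n$ increasing to $\lambda$ in norm, a weakly compact set $K\subset Z$, and $T_0,T_1\in Z\setminus K$ such that*
$$T_0\in\partial_\le^{\lambda_n}f(0),\qquad T_1\in\partial_\le^\lambda f(x),\qquad \partial_\le^{\lambda_n}f(x)\subset K$$
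*for all $n$ and all $0<x\le1$.*

**Proof.** By Remark 1.1, assume that $M$ is of type II$_1$ or properly infinite.

*Step 1: the function.* There are mutually orthogonal nonzero projections $e,r_0,r_1,\dots$ with sum $1$, and a partial isometry $w$ with $w^*w=r_0$ and $ww^*=e$, having the following property. For each $j\ge1$ there is a finite set $U_j$ of partial isometries with
$$uu^*=r_j\quad(u\in U_j),\qquad\sum_{u\in U_j}u^*u=r_0.$$
In the properly infinite case, take all these projections equivalent to $1$. In type II$_1$, repeated halving gives $e$ and $r_0$ of centre-valued trace $1/4$, and $r_j$ of trace $2^{-j-1}$. Then $r_0$ splits into $2^{j-1}$ projections equivalent to $r_j$.

List the elements of $U_1\cup(-U_1)$, then those of $U_2\cup(-U_2)$, and so on, as $u_1,u_2,\dots$. Define $j(k)$ by $u_ku_k^*=r_{j(k)}$. Put
$$t_0=1,\qquad t_k=4^kt_{k-1},\qquad\alpha_j=2\max\{t_k\mid j(k)=j\},\qquad r=\sum_{j\ge1}r_j,$$
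$$w_k=r_0-\alpha_{j(k)}^{-1}u_k^*,\qquad g_0(t)=\sum_{k\ge1}4t_k(|t|-t_{k-1})^+w_k^*w_k.$$
The sum is locally finite. Thus $g_0:\mathbb R\to M_+$ is convex, vanishes on $[-1,1]$, and satisfies $eg_0(t)=0$. Define
$$g(t)=g_0(t)+|t|r,\qquad \ell_n=e+\sum_{j=0}^nr_j+\sum_{j>n}\alpha_j^{-2}r_j.$$
The operators $\ell_n$ are injective and increase strongly to $1$.

*Step 2: two ε-subgradients.* Since $r_0=w_k+\alpha_{j(k)}^{-1}u_k^*$, we have
$$r_0\le2w_k^*w_k+2\alpha_{j(k)}^{-2}r_{j(k)}.$$
If $2t_{k-1}\le|t|\le2t_k$, then $t^2\le4t_k(|t|-t_{k-1})$ and $|t|\le\alpha_{j(k)}$. Hence
$$t^2r_0\le2g_0(t)+2r\qquad(|t|\ge2). \tag{4}$$

Expanding $(e-sw)^*(e-sw)\ge0$ gives $s(w+w^*)\le e+s^2r_0$ for real $s$. Put $A=(w+w^*)/4$. Taking $s=(t-x)/4$ and using (4), we get, for $0\le x\le1$,
$$(t-x)A\le\begin{cases}e+r_0,&|t|\le2,\\ e+g_0(t)+r,&|t|\ge2.\end{cases}$$
For $x=0$, the right side is at most $g(t)+\ell_n$. In all cases it is at most $g_0(t)+1$. Since $g(x)=xr$ and $(t-x)r\le(|t|-x)r$, it follows that
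$$A\in\partial_\le^{\ell_n}g(0),\qquad A+r\in\partial_\le^1g(x)\quad(0<x\le1). \tag{5}$$

*Step 3: a vanishing corner.* Fix $n$, $0<x\le1$ and $T\in\partial_\le^{\ell_n}g(x)$. We claim that
$$eTr_0=0. \tag{6}$$
For $S=T-r$, the defining inequality reads
$$(t-x)S\le g_0(t)+(|t|-t)r+\ell_n\qquad(t\in\mathbb R). \tag{7}$$
Compressing by $e$ and letting $t\to\pm\infty$ gives $eSe=0$. Taking $t=0$ gives $S\ge-\ell_n/x$. For $k\ge1$, put
$$B_k=\frac{g_0(t_k)+\ell_n}{t_k-x},\qquad D_k=B_k-S.$$
By (7) at $t=t_k$, and because $t_k-x\ge t_k/2$,
$$0\le D_k\le B_k+\ell_n/x,\qquad\|eD_ke\|\le2/t_k.$$

Suppose that $j(k)>n$, and set
$$v_k=u_k^*u_k+\alpha_{j(k)}u_k.$$
Then $ev_k=0$, $w_kv_k=0$ and $v_k^*\ell_nv_k=2u_k^*u_k$. For $l<k$,
$$w_lv_k=u_k^*u_k-\frac{\alpha_{j(k)}}{\alpha_{j(l)}}u_l^*u_k.$$
The last term vanishes unless $j(l)=j(k)$, so $\|w_lv_k\|\le2$. The terms with $l>k$ in $g_0(t_k)$ are zero. Consequently
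$$\|v_k^*g_0(t_k)v_k\|\le16t_k\sum_{l<k}t_l\le32t_kt_{k-1}.$$
Thus $\|v_k^*D_kv_k\|\le Ct_{k-1}$, where $C=65+2/x$. Since $eB_kv_k=0$, the Cauchy–Schwarz inequality for $D_k$ yields
$$\|eSv_k\|^2=\|eD_kv_k\|^2\le\|eD_ke\|\,\|v_k^*D_kv_k\|\le2C\,4^{-k}.$$
Both signs of each element of $U_j$ were listed, so $\sum_{j(k)=j}v_k=2r_0$. For every $j>n$, therefore,
$$2\|eSr_0\|\le\sqrt{2C}\sum_{j(k)=j}2^{-k}.$$
The right side tends to zero as $j\to\infty$. Since $eTr_0=eSr_0$, this proves (6).

*Step 4: passage to $Z$.* Inequality (7) at $t=2$ and $t=-1$ bounds $\|T\|$ by a constant $R$ independent of $n$ and $x$. Put $J=J_{\lambda^{1/2}}$ and
$$f=J\circ g,\qquad\lambda_n=J(\ell_n),\qquad T_0=J(A),\qquad T_1=J(A+r),$$
$$K=J(\{y\in M_{sa}\mid\|y\|\le R,\ eyr_0=0\}).$$
By (A), $K$ is weakly compact. It contains neither $T_0$ nor $T_1$, because $J$ is injective and
$$eAr_0=e(A+r)r_0=w/4\ne0.$$
By (B) and (C), the $\lambda_n$ are faithful and increase to $\lambda$ in norm. Now apply (2), (5) and (6). □

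Together with Theorem 2.1, this gives the announced characterization.

**Theorem 3.2.** *Let $M$ be a nonzero σ-finite von Neumann algebra, $1\le p<\infty$, and $Z=L_p(M)_{sa}$. The following are equivalent.*

1. *$M$ is finite of type I.*
2. *For every $X$ and every $f\in\mathcal C(X,Z)$, the ε-subdifferential is Hausdorff continuous on $\operatorname{Int}\operatorname{dom}f\times\operatorname{qi}Z_+$.*
3. *There is $\lambda\in\operatorname{qi}Z_+$ such that, for every convex $f:\mathbb R\to Z$, the multifunction $\mu\rightrightarrows\partial_\le^\mu f(1)$ on $\operatorname{qi}Z_+$ is lower semicontinuous at $\lambda$.*
4. *For every $\lambda\in\operatorname{qi}Z_+$ and every convex $f:\mathbb R\to Z$, the multifunction $x\rightrightarrows\partial_\le^\lambda f(x)$ is lower semicontinuous.*

**Proof.** Theorem 2.1 gives $1\Rightarrow2$, and 2 implies both 3 and 4. If 1 fails, apply Theorem 3.1 and consider the weakly open set $Z\setminus K$. The element $T_1$ disproves 3 for any prescribed $\lambda$. The element $T_0$ disproves 4 for the parameter $\lambda_1$. □

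## 4. Generic collapse via commutation

We now show that a quasi-interior parameter may add nothing to the exact subdifferential of a nonlinear sublinear function, at any point. For a sublinear $\sigma$, as in the real case,
$$T\in\partial_\le^\lambda\sigma(x)\iff T\le\sigma\ \text{ and }\ \sigma(x)-Tx\le\lambda. \tag{8}$$
For the direct implication, test the definition at the origin and at the points $th$ with $t\to\infty$. The converse follows by addition.

The covering argument in the next proof is in the spirit of Putnam's commutator estimates [14].

**Proposition 4.1.** *Let $s\in M$ with $0\le s\le1$ have spectrum of Lebesgue measure zero. The linear minorants of the sublinear function*
$$g_s:\mathbb R^2\to M_{sa},\qquad g_s(x)=|x_1+x_2s|,$$
*are exactly the maps $h\mapsto a(h_1+h_2s)$, where $a\in M_{sa}$, $\|a\|\le1$ and $as=sa$.*

**Proof.** These maps are minorants by the commutative functional calculus. Conversely, let $h\mapsto h_1a+h_2b$ be a minorant. Then $\|a\|\le1$ and
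$$-|s-c|\le b-ca\le|s-c|\qquad(c\in\mathbb R).$$
Hence $b-ca=|s-c|^{1/2}y_c|s-c|^{1/2}$ for some contraction $y_c$.

Let $E_I$ be the spectral projection of $s$ for an interval $I\subset[0,1]$, and choose $c\in I$. Then
$$\|E_I(b-sa)\|\le\|E_I(b-ca)\|+\|E_I(c-s)a\|\le2|I|^{1/2}.$$
Cover the spectrum by finitely many disjoint such intervals of total length less than $\delta$. Their spectral projections are orthogonal and sum to $1$, so $\|b-sa\|^2\le4\delta$. Thus $b=sa$. Since $b$ is self-adjoint, $a$ commutes with $s$. □

**Theorem 4.1.** *Let $Z=L_p(M)_{sa}$, where $M$ is not finite of type I. There exist a nonlinear sublinear $\sigma:\mathbb R^2\to Z$ and a dense $G_\delta$ subset $G$ of $Z_+$, contained in $\operatorname{qi}Z_+$, such that*
$$\partial_\le^\lambda\sigma(x)=\partial_\le\sigma(x)\qquad\text{for all }x\in\mathbb R^2,\ \lambda\in G.$$

**Proof.** Fix a faithful normal state $\omega$ and a faithful $z_0\in Z_+$. The nonfaithful elements of $Z_+$ form the union, over $m\ge1$, of the sets
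$$\{\lambda\in Z_+\mid y\lambda=0\text{ for some }y\in M,\ 0\le y\le1,\ \omega(y)\ge1/m\}.$$
These sets are closed by weak\* compactness. Since $\lambda+\delta z_0$ is faithful for $\delta>0$, the set $\operatorname{qi}Z_+$ is a dense $G_\delta$ in $Z_+$. By Baire's theorem, it remains to obtain the stated equality on some dense $G_\delta$. For this we may assume, by Remark 1.1, that $M$ is of type II$_1$ or properly infinite.

Repeated halving gives a sequence of mutually commuting unital copies of $M_2(\mathbb C)$ in $M$. In the $k$-th copy, take
$$d_k=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad b_k^\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.$$
The spectrum of $s=\sum_{k\ge1}2\cdot3^{-k}d_k$ is contained in the Cantor set, and each $d_k$ is a continuous function of $s$. Choose the signs successively so that the decreasing projections $q_n=b_1^\pm\cdots b_n^\pm$ satisfy $\omega(q_n)\le2^{-n}$. Then $q_n\to0$ strongly. For $y\in M$ we have
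$$ys=sy,\quad yq_n=0\quad\Longrightarrow\quad y=0. \tag{9}$$
Indeed, $y$ commutes with the unitaries $2d_k-1$. Conjugating $q_n$ by products of these unitaries gives all $2^n$ choices of signs, and the resulting projections sum to $1$.

Put $J=J_{z_0^{1/2}}$ and $\sigma=J\circ g_s$. This function is not linear, since $\sigma(\pm1,0)=z_0$. Define
$$C_m=J(\{y\in M\mid0\le y\le1,\ ys=sy,\ \omega(y)\ge1/m\})+Z_+.$$
Each $C_m$ is closed, as the sum of a weakly compact set and a weakly closed set. Hence $G_1=Z_+\setminus\bigcup_mC_m$ is a $G_\delta$. By (A) and (9), it contains all the elements
$$J((1-q_n)y(1-q_n)),\qquad y\in M_+,\ n\ge1.$$
These are dense in $Z_+$ by (B) and (C).

Finally, let $\lambda\in G_1$ and $T\in\partial_\le^\lambda\sigma(x)$. By (8), $T\in\partial_\le\sigma(0)$. Formula (2) and Proposition 4.1 then show that $\sigma(x)-Tx=J(y)$ for some $y\in M_+$ commuting with $s$. By (8), $J(y)\le\lambda$. If $y\ne0$, a small positive multiple of $y$ would place $\lambda$ in some $C_m$. Thus $y=0$, and $T\in\partial_\le\sigma(x)$. □

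**Remark 4.1.** For every $\lambda\in G$, the multifunction $x\rightrightarrows\partial_\le^\lambda\sigma(x)$ fails to be lower semicontinuous at $0$. Indeed, a nonlinear sublinear $\sigma$ has $\sigma(h)+\sigma(-h)\ne0$ for some $h$. Every subgradient at $th$, $t>0$, takes the value $\sigma(h)$ at $h$. A subgradient at $-h$ belongs to $\partial_\le\sigma(0)$ and takes the value $-\sigma(-h)$ at $h$. By Theorem 2.1, no such collapse is possible when $M$ is finite of type I.

The next statement shows that two variables are necessary in Theorem 4.1 when $M$ is finite. It translates familiar facts about singular positive operators [1], [12] into the present language.

**Proposition 4.2.** *Let $Z=L_p(M)_{sa}$. There exist a nonlinear sublinear $\sigma:\mathbb R\to Z$ and $\lambda\in\operatorname{qi}Z_+$ with $\partial_\le^\lambda\sigma=\partial_\le\sigma$ everywhere if and only if $M$ is not finite.*

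**Proof.** Up to a linear term, $\sigma(t)=t^+c$ with $0\ne c\in Z_+$. By (3), the required equality means that $[0,c]\cap[0,\lambda]=\{0\}$.

If $M$ is finite, use the tracial realization of $L_p(M)$. A faithful $\lambda$ is invertible in the algebra of operators affiliated with $M$. For $k=\lambda^{-1/2}c\lambda^{-1/2}$, the nonzero element $\lambda^{1/2}k(1+k)^{-1}\lambda^{1/2}$ belongs to both intervals.

If $M$ is not finite, pass to a properly infinite summand. It contains a unital normal copy of $B(\ell_2)$. In this copy, let $a=\operatorname{diag}(1/n)$, and let $e$ be the projection onto the line spanned by $(1/n)_n$. This vector is outside the range of $a$, so $a(1-e)a$ is injective. For a faithful $z_0$, the element $v=az_0^{1/2}$ has left support $1$. Put $c=J_v(e)$ and $\lambda=J_v(1-e)$. Then $\lambda$ is faithful by (C), while $c\ne0$ and the two intervals meet only at $0$ by (A). □

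Proposition 4.1 also gives an exact lower bound in finite dimensions. Let $H_n$ be the space of Hermitian $n\times n$ matrices, with normalized trace $\tau$ and norm $\|z\|_p=\tau(|z|^p)^{1/p}$. For a normed space $X$, let $d$ be the Hausdorff distance for the operator norm of $\mathcal L(X,(H_n,\|\cdot\|_p))$.

**Corollary 4.1.** *Let $f:X\to H_n$ be convex, with $f(x)-f(y)\le\|x-y\|\,1$ for all $x,y$. For every $x$ and every positive definite $\mu$,*
$$d(\partial_\le^1f(x),\partial_\le^\mu f(x))\le2n^{1/p}\|1-\mu\|_p.$$
*For $X=\ell_1^2$, equality is attained by a sublinear $f$, with $\mu\ne1$ arbitrarily close to $1$.*

**Proof.** Every ε-subgradient satisfies $\pm Th\le\|h\|\,1$, so it has norm at most $1$. Let $\delta=\|1-\mu\|_\infty\le n^{1/p}\|1-\mu\|_p$. It suffices to prove $d\le2\delta$, and we may assume $\delta<1$. Fix $S\in\partial_\le f(x)$. The maps
$$T\mapsto(1-\delta)T+\delta S,\qquad T\mapsto\frac{T+\delta S}{1+\delta}$$
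send $\partial_\le^1f(x)$ into $\partial_\le^\mu f(x)$, and $\partial_\le^\mu f(x)$ into $\partial_\le^1f(x)$, respectively. Each moves $T$ by at most $2\delta$.

For equality, take $f=g_s$, where $s$ is diagonal with distinct entries in $[0,1]$. Let $x=(1/2,0)$, let $q$ be the projection onto the line spanned by $\xi=n^{-1/2}(1,\dots,1)$, and let $\mu=1-tq$ with $0<t<1$. By (8) and Proposition 4.1, the elements of $\partial_\le^\mu f(x)$ correspond to the real diagonal contractions $a$ with $(1-a)/2\le\mu$. Evaluating this inequality at $\xi$ gives
$$\|1+a\|_p\ge\tau(1+a)\ge2t.$$
The choice $a=-1$ gives an element of $\partial_\le^1f(x)$. Comparing values at $h=(1,0)$, we obtain
$$d\ge2t=2n^{1/p}\|1-\mu\|_p.\qquad□$$

If the range $H_n$ is replaced by the lattice of diagonal matrices, the case $n=1$ applied to each coordinate gives the constant $2$ for every $n$. Thus noncommutativity costs exactly the factor $n^{1/p}$.

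**Remark 4.2.** The function in Theorem 3.1 grows faster than linearly, whereas the one in Theorem 4.1 is globally Lipschitz. We do not know whether, in type II$_1$, lower semicontinuity at a faithful parameter can fail for a globally Lipschitz convex function of one variable.

## REFERENCES

1. Ando, T. – *Lebesgue-type decomposition of positive operators*, Acta Sci. Math. (Szeged), 38, 253-260, 1976.
2. Asplund, E. and Rockafellar, R.T. – *Gradients of convex functions*, Trans. Amer. Math. Soc., 139, 443-467, 1969.
3. Borwein, J.M. – *Subgradients of convex operators*, Math. Operationsforsch. Statist. Ser. Optim., 15, 179-191, 1984.
4. Chakrabarty, A.K., Shunmugaraj, P. and Zălinescu, C. – *Continuity properties for the subdifferential and ε-subdifferential of a convex function and its conjugate*, J. Convex Anal., 14, 479-514, 2007.
5. Dentcheva, D. and Ruszczyński, A. – *Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization*, arXiv:2511.05348, 2025.
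6. Fel'dman, M.M. – *On sufficient conditions for the existence of supports of sublinear operators* (Russian), Sibirsk. Mat. Zh., 16, 132-138, 1975.
7. Henkel, E.-Ch. – *$\varepsilon k^0$-subdifferentials of convex functions*, Z. Anal. Anwendungen, 15, 999-1013, 1996.
8. Hiai, F. – *Concise lectures on selected topics of von Neumann algebras*, arXiv:2004.02383, 2020.
9. Hiriart-Urruty, J.-B. – *Lipschitz r-continuity of the approximate subdifferential of a convex function*, Math. Scand., 47, 123-134, 1980.
10. Junge, M. – *Doob's inequality for non-commutative martingales*, J. Reine Angew. Math., 549, 149-190, 2002.
11. Junge, M. and Xu, Q. – *Noncommutative Burkholder/Rosenthal inequalities*, Ann. Probab., 31, 948-995, 2003.
12. Kosaki, H. – *Lebesgue decomposition of states on a von Neumann algebra*, Amer. J. Math., 107, 697-735, 1985.
13. Kusraev, A.G. and Kutateladze, S.S. – *Subdifferentials: Theory and Applications*, Kluwer, 1995.
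14. Putnam, C.R. – *Commutation Properties of Hilbert Space Operators and Related Topics*, Springer, 1967.
15. Stamate, C. – *Epsilon subdifferentiability for vector functions*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, Mat., 48, f. 2, 2002.
16. Takesaki, M. – *Theory of Operator Algebras I*, Springer, 1979.
17. Valadier, M. – *Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné*, Math. Scand., 30, 65-74, 1972.
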